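# What Label Statistics Cannot See: The Limits of Spectral Control in Multi-Label Neural Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks how much of multi-label Neural Collapse can be read off from label statistics. Ma et al. (2026) bound the optimal pick-all-labels risk through the centered label covariance, and propose that its spectrum controls the terminal geometry. We show that no refinement of this approach succeeds in general, even if it uses co-occurrence counts of polynomially large order.

For every $\varepsilon>0$ we construct two training sets on $K$ labels in which every set of at most $K^{c(\varepsilon)}$ labels co-occurs exactly equally often. Their common spectral constant is nearly the largest possible. Over a polynomially wide range of weight decay, the global minimizer fits one of them almost perfectly and gains almost nothing over the zero predictor on the other. At small weight decay, the classifiers of the first merge into at most $K^\varepsilon$ clusters, those of the second form a near-perfect simplex, and their energies differ by a factor $K^{1/2-\varepsilon}$.

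The exponent $1/2$ is optimal. Moreover, counts of order $t$ reduce the limiting energy gap to $O(\sqrt{K/t})$ in this regime. With $m$ labels per sample and equal label frequencies, the covariance leaves a worst-case gap of exactly $\Theta(\sqrt m)$.

## 1 Introduction

Neural Collapse (NC) is the convergence of last-layer features and classifiers to a simplex equiangular tight frame (ETF) (Papyan et al., 2020). Li et al. (2024) established a multi-label version in the unconstrained features model with the pick-all-labels (PAL) loss. If all label sets of each size are equally frequent, the classifiers form an ETF, and each feature is proportional to the sum of the classifiers of its tags.

Ma et al. (2026) treat general label distributions through the second-moment matrix $G_m$ of the samples with $m$ labels. Their risk bound depends on label counts and on the least centered eigenvalue $\kappa_m$ of $G_m$. They propose $\kappa_m$ as a diagnostic for the stability of the geometry. One could hope to sharpen this theory by using the whole spectrum, then the whole matrix, then counts of triples, and so on. We determine how far this can lead.

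**Our Contributions.**

- **A spectral baseline.** An elementary argument strengthens the risk bound of Ma et al. and locates the terminal energy within a factor $\sqrt K$ (Theorem 4.1).
- **A barrier for all low-order statistics.** Our main result shows that this factor is essentially optimal, even given all co-occurrence counts of order $K^c$. These counts determine neither the optimal risk nor whether the classifier is close to an ETF (Theorem 4.2).
- **The order at which statistics begin to help.** For $m=K/2$, counts of order $t$ leave a gap $K^{1/2-o(1)}$ if and only if $t=K^{o(1)}$ (Theorems 4.2 and 4.3).
- **Few labels per sample.** For equal label frequencies, second moments leave a worst-case gap $\Theta(\sqrt m)$ (Theorem 4.4).

## 2 Related Works

**Neural Collapse under symmetry and imbalance.** Zhu et al. (2021) analyze balanced single-label data, and Thrampoulidis et al. (2022) treat imbalance by a nuclear-norm relaxation. Our question does not arise for single-label data, because class counts determine the training labels. Du et al. (2026) show that symmetries of soft targets pass to the minimizers. We use their symmetry argument for translations of $\mathbb F_2^n$.

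**Predicting geometry from second moments.** The closest works are Ma et al. (2026) and Zhao et al. (2024). The latter identify the max-margin problem that governs vanishing regularization, and propose the centered co-occurrence matrix as a heuristic proxy for the classifier Gram matrix. For the squared loss, second moments do suffice: the optimal logits are obtained by shrinking the singular values of the label matrix. We know of no earlier separation, for cross-entropy, between training sets with equal statistics.

**Tools from complexity theory.** Gaps between factorization norms and their approximate or margin versions are known (Hambardzumyan et al., 2023; Cheung et al., 2023). They compare two measures of one matrix, whereas we compare two matrices with identical statistics. Our construction borrows two ideas. One is to interpolate parity on a central window, as in the non-rigidity of the Hadamard matrix (Alman and Williams, 2017). The other is the dual polynomial for OR (Špalek, 2008; Bun and Thaler, 2015), read as a pair of indistinguishable distributions (Bogdanov et al., 2016). Theorem 4.3 uses randomized projections (Strohmer and Vershynin, 2009; Leventhal and Lewis, 2010).

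## 3 Problem Setting

### 3.1 Basic Notation

**Data and statistics.** A training set $\mathcal D$ is a list $S_1,\dots,S_N$ of $m$-element subsets of $K$ labels, where $1\le m<K$. Let $y_S$ be the indicator vector of $S$, and let $Y$ have columns $y_{S_i}$. Put
$$\Pi=I-\tfrac1K\mathbf 1\mathbf 1^\top,\qquad G_m=YY^\top/N,\qquad B_m=\Pi G_m\Pi .$$
The least and greatest eigenvalues of $B_m$ on $\mathrm{range}(\Pi)$ are $\kappa_m$ and $\Lambda_m$. Since $\operatorname{Tr}B_m=m(K-m)/K$, we have $\kappa_m\le\kappa_m^{\max}:=\operatorname{Tr}B_m/(K-1)$.

Two training sets with the same $K,m,N$ **agree to order $t$** if each set of at most $t$ labels is contained in equally many samples of both. By inclusion–exclusion, every function of at most $t$ coordinates of $y_S$ then has the same average on both. Agreement to order two means equality of $G_m$.

**Model and risk.** The classifier $W\in\mathbb R^{K\times d}$ has rows $w_x$, and $H\in\mathbb R^{d\times N}$ has columns $h_i$. The objective is
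$$f(W,H)=g(WH)+\frac{\lambda_W}2\|W\|_F^2+\frac{\lambda_H}2\|H\|_F^2,\qquad g(Z)=-\frac1N\sum_{i}\sum_{x\in S_i}\log\operatorname{softmax}(z_i)_x ,$$
with $\lambda_W,\lambda_H>0$. The energy is $\rho=\|W\|_F^2$. With $\|\cdot\|_*$ the nuclear norm, define the excess risk, the logit size and the normalized weight decay by
$$L(Z)=\frac{g(Z)}m-\log m,\qquad \nu(Z)=\frac{\|Z\|_*}{\sqrt{KN}},\qquad \tau=\frac{\sqrt{\lambda_W\lambda_HKN}}m .$$
Here $L$ is the average KL divergence of the uniform distribution on $S_i$ from the prediction. Thus $L\ge0$ and $L(0)=\log(K/m)$. We also write
$$\phi(\Delta)=\log\Big(1+\frac{K-m}m e^{-\Delta}\Big).$$

**Margin cost.** A matrix *separates* $\mathcal D$ if its $i$-th column is constant on $S_i$ and smaller by at least $1$ outside $S_i$. Following Zhao et al. (2024), let
$$\mu(\mathcal D)=\min\{\nu(Z):Z\text{ separates }\mathcal D\}.$$
This is the terminal energy. At global minimizers $\rho$ is proportional to $\nu(WH)$, and $\nu(WH)/\log(1/\tau)\to\mu(\mathcal D)$ as $\tau\to0$ (Lemma E.1).

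### 3.2 Assumptions

We assume $d\ge K$, so no dimensional bottleneck is involved. We use one multiplicity $m$. Appendix B.3 adds samples of all smaller multiplicities, as in the setting of Ma et al.

## 4 Main Results

**Theorem 4.1 (What the spectrum gives).** Let
$$\mu_-=\frac{\operatorname{Tr}B_m}{\sqrt{K\Lambda_m}},\qquad \mu_+=\frac{\operatorname{Tr}(B_m^{1/2})}{\sqrt K}.$$
Every $Z$ satisfies $L(Z)\ge\phi(\nu(Z)/\mu_-)$, and
$$\mu_-\le\mu(\mathcal D)\le\mu_+\le\sqrt{K-1}\,\mu_- .$$
If all labels are equally frequent and $m\le K/2$, then $\mu_+\le\sqrt{2m}\,\mu_-$.

This is the usual spectral bound on margins (see Linial et al., 2007), adapted to PAL. For $m=K/2$ it gives $1/2\le\mu_-\le\mu_+\le\sqrt K/2$. Our main theorem nearly attains both ends with one set of statistics.

**Theorem 4.2 (Equal statistics, opposite outcomes).** For every $\varepsilon\in(0,1/4)$ there is $c>0$ with the following property. For all sufficiently large $K=2^n$ there are training sets $\mathcal A,\mathcal B$, with $m=K/2$ and equally frequent labels, that satisfy (1)–(4). Statements (3) and (4) concern arbitrary global minimizers with the same $\lambda_W,\lambda_H$.

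**(1) Statistics.** $\mathcal A$ and $\mathcal B$ agree to order $\lceil K^c\rceil$, and $\kappa_m\ge(1-K^{-c})\kappa_m^{\max}$.

**(2) Margin cost.** $\mu(\mathcal A)\le K^{\varepsilon/2}$ and $\mu(\mathcal B)\ge(1-K^{-c})\sqrt K/2$.

**(3) Risk.** If $3K^{-1/2}\le\tau\le K^{-\varepsilon}$, then
$$L_{\mathcal A}\le K^{-c},\qquad L_{\mathcal B}\ge(1-K^{-c})\log2 .$$

**(4) Geometry.** If $0<\tau\le K^{-1/2}/3$, then $\rho_{\mathcal B}\ge K^{1/2-\varepsilon}\rho_{\mathcal A}>0$ and
$$\frac{W_{\mathcal B}W_{\mathcal B}^\top}{\rho_{\mathcal B}}\succeq(1-K^{-c})\frac{\Pi}{K-1},\qquad \frac{W_{\mathcal A}W_{\mathcal A}^\top}{\rho_{\mathcal A}}\succeq(1-K^{-c})\frac{\Pi'}{\operatorname{rank}\Pi'},$$
where $\Pi'$ is an orthogonal projection of rank at most $K^\varepsilon$. Within each minimizer, all classifiers have equal norm. Furthermore:

- On $\mathcal B$, all pairwise classifier cosines are within $2K^{-c}$ of the ETF value $-1/(K-1)$. For at least a $1-K^{-c}$ fraction of samples, $h_i$ is a positive multiple of $\sum_{x\in S_i}w_x$.
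- On $\mathcal A$, the labels split into at most $K^\varepsilon$ groups within which all classifier cosines are at least $1-2K^{-c}$.

**Remark.** The optimal excess risk always lies in $[0,\log2]$ when $m=K/2$. Take any valid lower bound on it that depends only on the weight decay and the counts of order at most $K^c$. By (3), that bound is at most $K^{-c}$ on $\mathcal B$, where the truth is nearly $\log 2$. Upper bounds fail in the same way on $\mathcal A$. By (4), a nearly maximal $\kappa_m$ and perfectly equal label frequencies do not prevent classifiers from merging.

**Theorem 4.3 (What order $t$ gives).** If $\mathcal A$ and $\mathcal B$ agree to order $t\ge1$, then
$$\mu(\mathcal B)\le\big(1+\sqrt{K/m}\big)\big(2+\sqrt{K/t}\big)\,\mu(\mathcal A).$$

Hence the exponent $c$ in Theorem 4.2 must tend to zero with $\varepsilon$. For $K=2^n$, $m=K/2$ and $t\ge2$, the largest ratio of margin costs compatible with agreement to order $t$ is $K^{1/2-o(1)}$ exactly when $t=K^{o(1)}$.

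**Theorem 4.4 (Fixed multiplicity).** For each $m\ge2$ there is a sequence of pairs $\mathcal A,\mathcal B$, with $K\to\infty$ and equally frequent labels, that agree to order two and satisfy
$$\kappa_m/\kappa_m^{\max}\to1,\qquad \mu(\mathcal A)\le\tfrac{3\sqrt3}2,\qquad \mu(\mathcal B)\ge(1-o(1))\sqrt m .$$

This matches the factor $\sqrt{2m}$ of Theorem 4.1 up to an absolute constant. All four theorems are proved in Appendix C.

## 5 Conclusion and Future Perspectives

### 5.1 Summary of Key Contributions

Two elementary spectral quantities locate the terminal energy within a factor $\sqrt K$. No function of co-occurrence counts of subpolynomial order improves the exponent, or predicts the optimal risk or classifier geometry for all training sets. A general theory of multi-label NC must use more than these counts, or restrict the label distribution.

### 5.2 Limitations and Future Work

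Our results are worst-case statements about global minimizers of the unconstrained features model, and we report no experiments. The example in Theorem 4.2 has large label sets, and we have not tried to make $N$ small. The exact gap for $t=K^\alpha$ with fixed $\alpha\in(0,1)$ remains open. So does the gap for fixed $m$ and $2<t<m$.

## A Proof Sketches

**(I) Theorem 4.2.** Identify the labels with $\mathbb F_2^n$. The training set of all affine hyperplanes has isotropic covariance and margin cost about $\sqrt K/2$. We attach $r=K^{\Omega(1)}$ switches to each hyperplane. Turning on any nonempty set of switches exchanges a few labels and lowers the margin cost to a small power of $K$.

Each label depends on boundedly many switches, so low-order counts see few of them. There are two distributions on switches with equal low-order marginals, one of which always turns some switch on and one of which almost never does. These produce $\mathcal A$ and $\mathcal B$. Finally, we add to both a small common component of hyperplanes. It is negligible in $\mathcal B$, but dictates the geometry of $\mathcal A$.

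**(II) Theorem 4.3.** A separator of small norm can be learned approximately from $t-1$ labels of a sample. The error of the learner is a statistic of order $t$, so it is the same on the other training set. We then correct the error entry by entry.

## B Extended Interpretations of the Main Theorems

### B.1 Comparison with the earlier lower bound

For one multiplicity, the bound of Ma et al. reads $g(Z)-c_{2,m}\ge-\gamma_{1,m}A_m\|Z\|_*$. Here $c_{2,m}$ and $\gamma_{1,m}$ are the constants of the affine PAL bound of Li et al., whose average is
$$g(Z)-c_{2,m}\ge-\gamma_{1,m}\frac K{mN}\langle Z,\Pi Y\rangle .$$
Norm duality, as in Theorem 4.1, replaces $A_m$ by $A_m'=\frac Km\sqrt{\Lambda_m/N}$.

The worst-set term in their $A_m$ is at least its sample average $K/N$, and $\operatorname{Tr}B_m/\kappa_m\ge K-1$. Hence $A_m^2\ge2(K-1)K^3/(m^2N)$. Since $\Lambda_m\le K/4$, we get $A_m\ge\sqrt{8(K-1)}\,A_m'$.

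### B.2 The tightness step

The proof of the structural theorem of Ma et al. takes the affine bound to be attained at a minimizer. This would give $Z=\Delta\Pi Y$, and so $WW^\top/\rho=B_m^{1/2}/\operatorname{Tr}B_m^{1/2}$. On $\mathcal A$, that matrix dominates $\sqrt{1-K^{-c}}\,\Pi/(K-1)$ by statement (1), which is incompatible with statement (4). The tightness step therefore fails in general. We do not use that theorem.

### B.3 Adding smaller multiplicities

Take $l$ copies of $\mathcal A$ or $\mathcal B$, and append every nonempty set of size less than $m$ once. The two training sets now agree within every multiplicity, and each new group has the maximal spectral constant.

Fix $\tau$ and let $l\to\infty$. Setting the new logits to zero shows that the optimal value is asymptotically at most the old one. Deleting the new columns shows that it is asymptotically at least the old one. The old columns thus form a minimizing sequence and converge to the unique minimizer in Lemma E.1. The risk and $\nu$ converge as well.

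Appending columns increases $(ZZ^\top)^{1/2}/\sqrt{KN}$ in the semidefinite order, and the trace of the increase tends to zero. Hence $WW^\top/\rho$ also converges. For each fixed $\tau$, the separations in risk, energy and classifier geometry therefore persist up to an arbitrarily small error.

## C Proofs of the Main Results

### C.1 Proof of Theorem 4.1

Let $\Delta_i$ be the mean of $z_i$ on $S_i$ minus its mean outside $S_i$. Then $\Delta_i=\langle z_i,\Pi y_{S_i}\rangle/\operatorname{Tr}B_m$. Apply Jensen's inequality to the two parts of the softmax denominator. This shows that sample $i$ has excess risk at least $\phi(\Delta_i)$.

Since $\|\Pi Y\|_{\rm op}=\sqrt{N\Lambda_m}$, the average of the $\Delta_i$ satisfies
$$\bar\Delta=\frac{\langle Z,\Pi Y\rangle}{N\operatorname{Tr}B_m}\le\frac{\nu(Z)}{\mu_-}.$$
The risk bound follows because $\phi$ is convex and decreasing. A separating matrix has $\bar\Delta\ge1$, so $\mu\ge\mu_-$. The matrix $\Pi Y$ is separating and has $\nu(\Pi Y)=\mu_+$, so $\mu\le\mu_+$.

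By Cauchy–Schwarz,
$$\mu_+/\mu_-\le\sqrt{(K-1)\Lambda_m/\operatorname{Tr}B_m}\le\sqrt{K-1}.$$
With equal label frequencies, $G_m$ is nonnegative with row sums $m^2/K$. Then $\Lambda_m\le m^2/K$, and the ratio is at most $\sqrt{m(K-1)/(K-m)}\le\sqrt{2m}$. ∎

### C.2 Proof of Theorem 4.2

We use Lemmas D.1–D.3. Throughout, $K$ is sufficiently large in terms of $\varepsilon$.

**Construction.** Take $r$, $q$ and the sets $S_{a,u}$ from Lemma D.1. Put
$$R=\lfloor r^{1/2}\rfloor,\qquad D=\lfloor r^{1/4}\rfloor,\qquad t=\lfloor D/q\rfloor .$$
Each is at least a fixed positive power of $K$, and $R\le K^{\varepsilon/16}$. Let $P_{\mathcal A},P_{\mathcal B}$ be the distributions from Lemma D.2. Let $\Omega'$ consist of the nonzero vectors supported on the first $\lfloor\varepsilon n\rfloor$ coordinates, so $K^\varepsilon/4\le|\Omega'|\le K^\varepsilon$.

For $\mathcal D\in\{\mathcal A,\mathcal B\}$, draw a label set as follows. All choices are independent, and $b$ is uniform in $\mathbb F_2^n$.

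- With probability $1/R$, output $b+a^\perp$, with $a$ uniform in $\Omega'$.
- Otherwise output $b+S_{a,u}$, with $a\ne0$ uniform and $u\sim P_{\mathcal D}$.

All probabilities are rational, so lists of a common length $N$ realize both procedures exactly. Both lists are invariant under translation, and so all labels are equally frequent.

**Parameters for $\mathcal A$.** In Lemma D.3, let $\mathcal D_0$ consist of the samples of the first kind. Then $\omega=1/R$, $\Omega=\Omega'$, and
$$\tfrac14K^{15\varepsilon/32}\le\sigma_{\mathcal A}\le\tfrac12K^{\varepsilon/2},\qquad \tau\le\theta_{\mathcal A}\le\tau K^{17\varepsilon/32}.$$
Since $P_{\mathcal A}(0)=0$, Lemma D.1(c) gives a separator $X$ of the remaining samples with $\|X\|_*\le K^{\varepsilon/8}\sqrt{KN}$. We may therefore take $\eta_{\mathcal A}=K^{-\varepsilon/4}$.

**Parameters for $\mathcal B$.** Let $\mathcal D_0$ consist of the samples of the second kind with $u=0$. Then $\Omega$ contains all nonzero vectors, $\omega_{\mathcal B}\ge1-8/R$, and
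$$\sigma_{\mathcal B}=\tfrac12\sqrt{\omega_{\mathcal B}(K-1)},\qquad \theta_{\mathcal B}=(1+o(1))\,\tau\sqrt K/2 .$$
Separate the remaining samples by their centered label matrix $X$. It satisfies
$$\|X\|_*\le\sqrt{K-1}\,\|X\|_F=\sqrt{(1-\omega_{\mathcal B})/\omega_{\mathcal B}}\;\sigma_{\mathcal B}\sqrt{KN}.$$
We may take $\eta_{\mathcal B}=4/\sqrt R$.

In both cases, the quantity $\eta'$ of Lemma D.3 is at most a fixed negative power of $K$. The same is true of every error term below, so one sufficiently small $c>0$ serves for all statements.

**Statement (1).** Fix $a$, $b$ and at most $t$ labels. By Lemma D.1(b), whether these labels all belong to $b+S_{a,u}$ depends on at most $qt\le D$ coordinates of $u$. This event has the same probability under $P_{\mathcal A}$ and $P_{\mathcal B}$. Hence the training sets agree to order $t$.

Let $\chi_a(x)=(-1)^{a\cdot x}$. Keeping only the samples of $\mathcal D_0$ in $\mathcal B$ gives
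$$B_m\succeq\frac{\omega_{\mathcal B}}{4(K-1)}\sum_{a\neq0}\chi_a\chi_a^\top=\omega_{\mathcal B}\,\kappa_m^{\max}\,\Pi .$$

**Statement (2).** For $\mathcal A$, join the centered label matrix of $\mathcal D_0$ to $X$. This gives $\mu(\mathcal A)\le\sigma_{\mathcal A}+K^{\varepsilon/8}\le K^{\varepsilon/2}$.

For $\mathcal B$, the training set $\mathcal D_0$ alone has $\mu_-=\sqrt{K-1}/2$. Deleting columns cannot increase the nuclear norm, so Theorem 4.1 gives $\mu(\mathcal B)\ge\sqrt{\omega_{\mathcal B}(K-1)}/2$.

**Statement (3).** On $\mathcal A$, compare the minimizer with $\log K$ times an optimal separator. By Lemma E.1,
$$L_{\mathcal A}\le\phi(\log K)+\tau\mu(\mathcal A)\log K\le K^{-1}+K^{-\varepsilon/2}\log K .$$
On $\mathcal B$ we have $\theta_{\mathcal B}\ge1$, so Lemma D.3(b) gives $L_{\mathcal B}\ge(1-16/R)\log2$.

**Statement (4).** Now $\theta_{\mathcal A},\theta_{\mathcal B}\le1/4$. Lemma D.3(c) gives both semidefinite inequalities, with $\Pi'=\Pi_{\Omega'}$.

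Let $\Delta_{\mathcal A},\Delta_{\mathcal B}$ be the two values of $\Delta_*$ in that lemma. Then
$$\Delta_{\mathcal A}\le\log(1/\tau)\le\log(1/\theta_{\mathcal B})+\tfrac12\log K\le(2+\log K)\Delta_{\mathcal B}.$$
The bounds on $\nu$ in the lemma therefore give
$$\frac{\rho_{\mathcal B}}{\rho_{\mathcal A}}\ge\frac{\sigma_{\mathcal B}}{2\sigma_{\mathcal A}(2+\log K)}\ge K^{1/2-\varepsilon}.$$

By Lemma D.3(a), $WW^\top/\rho$ has constant diagonal $1/K$. In each semidefinite inequality, the difference of the two sides is thus positive semidefinite with diagonal $K^{-c}/K$. All its entries have absolute value at most $K^{-c}/K$.

The cosine matrix is $KWW^\top/\rho$. The off-diagonal entries of $K\Pi/(K-1)$ equal $-1/(K-1)$. The $(x,x')$ entry of $K\Pi_{\Omega'}/|\Omega'|$ equals $1$ when $x$ and $x'$ share their first $\lfloor\varepsilon n\rfloor$ coordinates. This proves both claims about cosines. The claim about features is Lemma D.3(a). ∎

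### C.3 Proof of Theorem 4.3

Let $Z$ be an optimal separator of $\mathcal A$, and let $b_i$ be the value of $z_i$ on $S_i$. Since $m\|b\|^2\le\|Z\|_F^2\le\|Z\|_*^2$, the matrix $Z'=Z-\mathbf 1b^\top$ satisfies
$$\mu':=\nu(Z')\le(1+\sqrt{K/m})\,\mu(\mathcal A).$$
Its $i$-th column is zero on $S_i$ and at most $-1$ elsewhere. By the singular value decomposition, $Z'=UV$ with $\|U\|_F^2=K$ and $\|V\|_F^2=N\mu'^2$. Write $u_x$ for the rows of $U$ and $v_i$ for the columns of $V$.

Define the residual vector $e(h,S)\in\mathbb R^K$ by
$$e_x(h,S)=\begin{cases}\langle u_x,h\rangle,&x\in S,\\ \max\{0,\langle u_x,h\rangle+1\},&x\notin S.\end{cases}$$
Draw labels $x_1,x_2,\dots$ independently with probabilities $\|u_x\|^2/K$. Set $h^0(S)=0$ and
$$h^j(S)=h^{j-1}(S)-e_{x_j}(h^{j-1}(S),S)\,\frac{u_{x_j}}{\|u_{x_j}\|^2}.$$

For a sample $S_i$ of $\mathcal A$, each step is the projection onto a hyperplane or half-space that contains $v_i$. Hence
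$$\|h^j-v_i\|^2\le\|h^{j-1}-v_i\|^2-e_{x_j}(h^{j-1},S_i)^2/\|u_{x_j}\|^2 .$$
In particular $\|h^j\|\le2\|v_i\|$. A label with $u_x=0$ belongs to every sample of $\mathcal A$ and has zero residual. Taking expectations and telescoping therefore gives
$$\sum_{j=0}^{t-1}\mathbb E\|e(h^j(S_i),S_i)\|^2\le K\|v_i\|^2 .$$
Sum over $i$. There are then some $j\le t-1$ and fixed labels $x_1,\dots,x_j$ such that $h=h^j$ satisfies
$$\sum_i\|h(S_i)\|^2\le4N\mu'^2,\qquad \sum_i\|e(h(S_i),S_i)\|^2\le KN\mu'^2/t .$$

The function $\|h(S)\|^2$ and each function $e_x(h(S),S)^2$ depend on at most $t$ coordinates of $y_S$. Both inequalities therefore hold on $\mathcal B$ too.

Let $\widehat V$ and $E$ have columns $h(S)$ and $e(h(S),S)$ as $S$ runs through $\mathcal B$. Then $U\widehat V-E$ separates $\mathcal B$, and
$$\|U\widehat V-E\|_*\le\|U\|_F\|\widehat V\|_F+\sqrt K\|E\|_F\le(2+\sqrt{K/t})\,\mu'\sqrt{KN}.\qquad∎$$

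### C.4 Proof of Theorem 4.4

Let the labels be the $(m-1)$-subsets of $[n]$, where $n\to\infty$, and put $p=n-m+2$. A *star* is the family of $p$ labels containing a given $(m-2)$-set.

- For each $m$-set $T\subset[n]$, the training set $\mathcal A$ has the sample $\{x:x\subset T\}$.
- For each star, $\mathcal B$ has all its $m$-element subfamilies as samples.

Repeat the lists to make their lengths equal.

Call two labels adjacent if they share $m-2$ elements, and let $A$ be the adjacency matrix. In both training sets, each sample consists of $m$ pairwise adjacent labels. Permutations of $[n]$ preserve both training sets and act transitively on labels and on adjacent pairs. Each label has $(m-1)(p-1)$ neighbors, so in both cases
$$G_m=\frac mK\Big(I+\frac A{p-1}\Big).$$
The matrix $A+(m-1)I$ is the Gram matrix of the label–star incidence vectors, and so is positive semidefinite. Hence $\kappa_m\ge\frac mK(1-\frac{m-1}{p-1})$, while $\kappa_m^{\max}\le m/K$.

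For $\mathcal A$ we use the standard kernel for Hamming distance. Take two unit vectors with inner product $\alpha=1/\sqrt3$. Their $n$-fold tensor products, indexed by subsets of $[n]$, show that the matrix $(\alpha^{|x\triangle T|})_{x,T}$ has $\nu\le1$ by Lemma E.2. Its entries equal $\alpha$ when $x\subset T$ and are at most $\alpha^3$ otherwise. Thus $\mu(\mathcal A)\le1/(\alpha-\alpha^3)=3\sqrt3/2$.

For $\mathcal B$, factor an optimal separator as $UV$ with $\|U\|_F^2/K=\|V\|_F^2/N=\mu(\mathcal B)$. Its restriction to the labels and samples of one star separates all $m$-subsets of $p$ labels. That training set has isotropic centered covariance, so by Theorem 4.1 the restriction has
$$\nu\ge\sqrt{m(p-m)(p-1)}/p .$$
This $\nu$ is at most half the sum of the mean squared norms of the relevant rows of $U$ and columns of $V$. Averaging over stars weights all labels equally and all samples equally. Hence $\mu(\mathcal B)\ge\sqrt{m(p-m)(p-1)}/p\to\sqrt m$. ∎

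## D Technical Lemmas for the Construction

In this appendix the labels are $\mathbb F_2^n$ and $m=K/2$, so $\phi(\Delta)=\log(1+e^{-\Delta})$. For $a\ne0$, write $a^\perp=\{x:a\cdot x=0\}$.

**Lemma D.1 (Hyperplanes with switches).** For each $\varepsilon>0$ there are $c_0>0$ and a positive integer $q$ such that the following holds for large $n$. There are an integer $r\in[K^{c_0},K^{\varepsilon/8}]$ and sets $S_{a,u}$, indexed by $a\ne0$ and $u\in\{0,1\}^r$, with these properties:

(a) $|S_{a,u}|=K/2$ and $S_{a,0}=a^\perp$.

(b) For fixed $a$ and $x$, whether $x\in S_{a,u}$ depends on at most $q$ coordinates of $u$.

(c) Every training set consisting of translates of sets $S_{a,u}$ with $u\neq0$ has $\mu\le K^{\varepsilon/8}$.

*Proof.* Choose $\delta\in(0,1/4)$ with $\delta^2+4\delta\log(e/\delta)<(\varepsilon/8)\log2$. Put
$$s=\lceil\delta n\rceil,\qquad r=\lfloor e^{\delta^4n/16}\rfloor,\qquad q=\lfloor2/\delta^2\rfloor .$$

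*Step 1: integer lifts of parity.* There are vectors $\xi_1,\dots,\xi_r\in\{\pm1\}^n$ with $|\langle\xi_j,\xi_{j'}\rangle|\le\delta^2n/2$ for $j\ne j'$. Indeed, by Hoeffding's inequality a random choice fails with probability at most $r(r-1)e^{-\delta^4n/8}<1$. Define the integers
$$\psi_{a,j}(x)=\sum_{k=1}^na_k\,\xi_{j,k}\,(-1)^{x_k}.$$
Since $(-1)^{x_k}=1-2x_k$, we have
$$\psi_{a,j}(x)\equiv\psi_{a,j}(0)+2(a\cdot x)\pmod4.\tag{1}$$

Let $I=\{-2s,\dots,2s-1\}$ and $J_a(x)=\{j:\psi_{a,j}(x)\notin I\}$. If $j\in J_a(x)$, then $|\psi_{a,j}(x)|\ge\delta n$. By Hoeffding's inequality, the fraction of labels with $J_a(x)\ne\emptyset$ is at most $2re^{-\delta^2n/2}\le1/4$.

The argument of the Johnson bound limits $l=|J_a(x)|$. Sum the vectors $\xi_j$ over $j\in J_a(x)$, each multiplied by the sign of $\psi_{a,j}(x)$. Take the inner product with $(a_k(-1)^{x_k})_k$ and apply Cauchy–Schwarz:
$$(l\delta n)^2\le n\,(ln+l^2\delta^2n/2).$$
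Thus $|J_a(x)|\le q$ for every $x$.

*Step 2: the sets.* Let $E_a=\{x:a\cdot x=1,\ 1\notin J_a(x)\}$, so $|E_a|\ge K/4$. Order the labels as binary integers. There are at most $r^q$ nonempty sets $J\subseteq[r]$ with $|J|\le q$. For these sets, choose pairwise disjoint, possibly empty intervals $V_{a,J}$ with
$$|V_{a,J}\cap E_a|=|\{x\in a^\perp:J_a(x)=J\}|.\tag{2}$$
This can be done from left to right, because the right sides sum to at most $K/4$.

Say that $u$ *hits* $J$ if $u_j=1$ for some $j\in J$. Let $V_{a,u}$ be the union of the $V_{a,J}$ over the sets $J$ that $u$ hits. Define
$$S_{a,u}=\{x\in a^\perp:u\text{ does not hit }J_a(x)\}\ \cup\ (E_a\cap V_{a,u}).$$
By (2), equally many labels are removed from $a^\perp$ and added to it. This proves (a).

A label in $a^\perp$ depends only on the coordinates in $J_a(x)$. A label in $E_a\cap V_{a,J}$ depends only on those in $J$. No other label is ever present. This proves (b).

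*Step 3: a separator.* For $\pi\in\{0,1\}$, let
$$Q_{a,j,\pi}(x)=\Bigg(\frac1{(s-1)!}\prod_{w}\frac{\psi_{a,j}(x)-w}2\Bigg)^2,$$
where $w$ runs over the $s$ elements of $I$ congruent to $\psi_{a,j}(0)+2\pi$ modulo $4$. By (1), this vanishes exactly when $a\cdot x=\pi$ and $j\notin J_a(x)$.

Otherwise, the factors of the product are distinct nonzero integers of the same parity. The $l$-th smallest of their absolute values is then at least $\max\{1,l-1\}$. Hence $Q_{a,j,\pi}(x)\ge1$.

For $u\ne0$, put
$$M_{a,u}(x)=\Big(\sum_{j=1}^ru_jQ_{a,j,0}(x)\Big)\Big(Q_{a,1,1}(x)+1-\mathbf 1[x\in V_{a,u}]\Big).$$
The first factor vanishes exactly on the first part of $S_{a,u}$, and the second exactly on the second part. Each factor is at least $1$ wherever it is nonzero. So a list of samples $b_i+S_{a_i,u_i}$ with all $u_i\ne0$ is separated by the matrix $Z_{x,i}=-M_{a_i,u_i}(x+b_i)$.

*Step 4: its norm.* We use the norm $\gamma_2$ of Lemma E.2. For each $j$, the matrix $(\psi_{a_i,j}(x+b_i))_{x,i}$ is a sum of $n$ rank-one matrices with entries in $[-1,1]$, so it has $\gamma_2\le n$. Each root $w$ depends only on the column and satisfies $|w|\le2s\le n$. Each factor $(\psi-w)/2$ therefore has $\gamma_2\le n$. Each matrix $(Q_{a_i,j,\pi}(x+b_i))_{x,i}$ then has $\gamma_2$ at most
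$$\Gamma:=\big(n^s/(s-1)!\big)^2\le s^2(e/\delta)^{2s}.$$

An interval is a disjoint union of dyadic blocks, with at most two of each length $1,2,\dots,2^{n-1}$. Translation in $\mathbb F_2^n$ permutes the blocks of each length. Consider a matrix whose columns are zero or are indicators of blocks of one fixed length. It has $\gamma_2\le1$, as one sees by assigning orthonormal vectors to the blocks. Thus the matrix $(\mathbf 1[x+b_i\in V_{a_i,u_i}])_{x,i}$ has $\gamma_2\le2nr^q$.

Altogether,
$$\nu(Z)\le r\Gamma(\Gamma+1+2nr^q)\le4nr^{q+1}\Gamma^2\le e^{(\delta^2+4\delta\log(e/\delta)+o(1))n}\le K^{\varepsilon/8}.\qquad∎$$

**Lemma D.2 (Hiding the switches; after Špalek, and Bun and Thaler).** Let $R\ge2$ and $D\ge1$ be integers with $RD^2\le r$. There are rational distributions $P_{\mathcal A},P_{\mathcal B}$ on $\{0,1\}^r$ with the same marginal on every $D$ coordinates, such that $P_{\mathcal A}(0)=0$ and $P_{\mathcal B}(0)\ge1-7/R$.

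*Proof.* Interpolate at the nodes $1,R,4R,\dots,RD^2$. Every polynomial $p$ of degree at most $D$ satisfies
$$p(0)=\beta_0\,p(1)+\sum_{l=1}^D\beta_l\,p(Rl^2),$$
with rational coefficients. Here $\beta_0=\prod_{l=1}^D\frac{Rl^2}{Rl^2-1}>0$, and for $l\ge1$,
$$|\beta_l|=\frac1{Rl^2-1}\prod_{j\le D,\,j\ne l}\frac{j^2}{|j^2-l^2|}=\frac1{Rl^2-1}\cdot\frac{2(D!)^2}{(D-l)!\,(D+l)!}\le\frac4{Rl^2}.$$
Move the terms with negative coefficients to the left. Taking $p=1$ shows that the two sides have equal total mass, which is at most $1+7/R$. After normalization, they are distributions on $\{0,\dots,r\}$ with the same first $D$ moments. The left one has mass at least $1-7/R$ at zero, and the right one has none.

Define $P_{\mathcal B}$ from the left distribution and $P_{\mathcal A}$ from the right, by drawing a weight $w$ and then a uniform vector of that weight. Given $w$, any $l$ specified coordinates all equal $1$ with probability $\binom wl/\binom rl$. This is a polynomial of degree $l$ in $w$, so the marginals agree. ∎

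**Lemma D.3 (A dominant family of hyperplanes).** Let $\mathcal D$ be invariant under translation as a multiset, and split it into lists $\mathcal D_0,\mathcal D_1$. Suppose that $\mathcal D_0$ has $\omega N$ samples and lists the affine hyperplanes with normals in $\Omega\subseteq\mathbb F_2^n\setminus\{0\}$ equally often. Let $\Pi_\Omega$ project onto $\operatorname{span}\{\chi_a:a\in\Omega\}$, and put
$$\sigma=\tfrac12\sqrt{\omega|\Omega|},\qquad\theta=\tau\sigma/\omega .$$
Then the centered label matrix $\Pi Y_0$ of $\mathcal D_0$ has nuclear norm $\sigma\sqrt{KN}$. Every global minimizer, with $Z=WH$, has these properties:

(a) $WW^\top$ has constant diagonal. For samples of $\mathcal D_0$, the feature $h_i$ is a positive multiple of $\sum_{x\in S_i}w_x$.

(b) If $\theta\ge1$, then $L(Z)\ge(2\omega-1)\log2$.

(c) Suppose $\theta\le1/4$, and $\mathcal D_1$ has a separator $X$ with $\|X\|_*\le\eta\sigma\sqrt{KN}$. Suppose also that $0<\eta\le1$ and $\eta':=3\eta\log\frac{e^3}{\omega\eta}\le\frac12$. With $\Delta_*=\log\frac{1-\theta}\theta$, we have
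$$\sigma\Delta_*\le\nu(Z)\le(1+\sqrt{2\eta'})\,\sigma\Delta_*,\qquad \frac{WW^\top}\rho\succeq(1-\sqrt{2\eta'})\frac{\Pi_\Omega}{|\Omega|}.$$

*Proof.* For each $a\in\Omega$, the matrix $\Pi Y_0$ has $\omega N/|\Omega|$ columns equal to $\pm\chi_a/2$. The characters are orthogonal, which gives the stated nuclear norm.

By uniqueness in Lemma E.1, the column $z_S$ of $Z$ depends only on the label set $S$, and $z_{S+b}(x)=z_S(x+b)$. Hence $ZZ^\top$ and $WW^\top$ commute with translations. They have constant diagonal, and the characters are their eigenvectors.

If $S$ is a coset of $a^\perp$, then $z_S$ is centered and invariant under $a^\perp$. Thus $z_S=\Delta_a\Pi y_S$, with the same $\Delta_a$ for both cosets. Stationarity in $h_i$ gives
$$\lambda_HNh_i=W^\top\big(y_S-m\operatorname{softmax}(z_S)\big)=\frac2{1+e^{\Delta_a}}W^\top\Pi y_S .$$
Since $\Pi W=W$, this proves (a).

The eigenvalues of $(ZZ^\top)^{1/2}/\sqrt{KN}$ are $p_a=\|Z^\top\chi_a\|/(K\sqrt N)$, and $\nu(Z)=\sum_ap_a$. For $a\in\Omega$,
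$$p_a=\frac\sigma{|\Omega|}\sqrt{\Delta_a^2+\zeta_a^2},\tag{3}$$
where $\zeta_a$ depends only on the columns of $\mathcal D_1$. The average of $\Delta_a$ over $\Omega$ is therefore at most $\nu(Z)/\sigma$. Excess risks are nonnegative, so Jensen's inequality gives
$$L(Z)\ge\omega\,\phi(\nu(Z)/\sigma).\tag{4}$$

For (b), use $\phi(\Delta)\ge\log2-\Delta/2$ in (4). This gives $L\ge\omega\log2-\tau\nu/(2\theta)$. Comparison with the zero matrix gives $\tau\nu\le\log2-L$. For $\theta\ge1$, these two inequalities imply (b).

For (c), vary one coefficient $\Delta_a$ on the columns of $\mathcal D_0$. This changes $ZZ^\top$ by a multiple of $\chi_a\chi_a^\top$, so it changes only $p_a$. By (3), $\Delta_a$ minimizes $\phi(\Delta)+\theta\sqrt{\Delta^2+\zeta_a^2}$. The second term is $\theta$-Lipschitz, and $\phi'(\Delta)<-\theta$ for $\Delta<\Delta_*$. Hence
$$\Delta_a\ge\Delta_*\quad\text{and}\quad p_a\ge\sigma\Delta_*/|\Omega|\qquad(a\in\Omega).\tag{5}$$
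We may thus write $\nu(Z)=(1+v)\sigma\Delta_*$ with $v\ge0$.

Let $\Psi(\Delta)=\phi(\Delta)+\theta\Delta$. By (4), $L(Z)+\tau\nu(Z)\ge\omega\Psi((1+v)\Delta_*)$. Compare $Z$ with the matrix $[\Delta_*\Pi Y_0,\ \Delta'X]$, where $\Delta'=\log\frac1{\omega\theta\eta}$. Its objective is at most $\omega\Psi(\Delta_*)+e^{-\Delta'}+\omega\theta\eta\Delta'$. Since $\Delta_*\ge1$ and $\log(1/\theta)\le2\Delta_*$, we obtain
$$\Psi((1+v)\Delta_*)-\Psi(\Delta_*)\le\theta\eta(1+\Delta')\le\theta\Delta_*\eta'/3.\tag{6}$$

For $y\ge0$,
$$\Psi'(\Delta_*+y)=\frac{\theta(1-\theta)(1-e^{-y})}{1-\theta+\theta e^{-y}}\ge\frac{3\theta}4\cdot\frac y{1+y}.$$
Integrating over $[0,v\Delta_*]$ shows that the left side of (6) is at least
$$\frac{3\theta}8\cdot\frac{v^2\Delta_*^2}{1+v\Delta_*}\ge\frac{3\theta\Delta_*}8\cdot\frac{v^2}{1+v}.$$
Therefore $v^2/(1+v)\le\eta'\le1/2$. This forces $v\le1$, and then $v\le\sqrt{2\eta'}$.

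Finally, $WW^\top/\rho$ has eigenvalue $p_a/\nu(Z)$ at $\chi_a$. By (5), this is at least $(1-v)/|\Omega|$ for $a\in\Omega$. ∎

## E Standard Tool Lemmas from Prior Work

**Lemma E.1 (Convex reduction; cf. Zhu et al., 2021; Zhao et al., 2024).** The function $F=L+\tau\nu$ has a unique minimizer $Z$ satisfying $\Pi Z=Z$. Every global minimizer of $f$ satisfies
$$\Pi W=W,\qquad WH=Z,\qquad WW^\top=\sqrt{\lambda_H/\lambda_W}\,(ZZ^\top)^{1/2}.$$
As $\tau\to0$ with the training set fixed, $\nu(Z)/\log(1/\tau)\to\mu(\mathcal D)$.

*Proof.* For $d\ge K$, the least penalty among factorizations of $Z$ is $\sqrt{\lambda_W\lambda_H}\|Z\|_*$. So minimizing $f$ amounts to minimizing $m(\log m+F)$. Centering preserves the risk and strictly decreases the norm of an uncentered $W$. On centered matrices, $F$ is strictly convex and coercive. Stationarity gives $\lambda_WW^\top W=\lambda_HHH^\top$, and hence $ZZ^\top=(\lambda_W/\lambda_H)(WW^\top)^2$.

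Comparison with $\log(1/\tau)$ times an optimal separator gives $F(Z)\le\tau(K+\mu\log(1/\tau))$. Thus $\limsup\nu(Z)/\log(1/\tau)\le\mu$, and each sample has KL divergence at most $\tau^{1-o(1)}$. Its predicted probabilities therefore tend to $1/m$ on $S_i$ and are at most $\tau^{1-o(1)}$ elsewhere. Every limit point of $Z/\log(1/\tau)$ is then separating, which gives the matching lower limit. ∎

**Lemma E.2 (Factorization norm; see Linial et al., 2007).** Let $\gamma_2(Z)$ be the infimum of $\max_x\|u_x\|\cdot\max_i\|v_i\|$ over representations $Z_{x,i}=\langle u_x,v_i\rangle$. Then $\nu(Z)\le\gamma_2(Z)$. Moreover, $\gamma_2$ is subadditive, and it is submultiplicative under entrywise products.

*Proof.* The first claim follows from $\|UV\|_*\le\|U\|_F\|V\|_F$. The other two follow by taking direct sums of balanced representations and tensor products of representations, respectively. ∎
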